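\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pn}{\mathbb{P}_n}

\title{Orthogonal Scores for Modified Treatment Policies:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural Nested Mean Models (SNMMs) can describe how the effect of a modified treatment policy (MTP) varies with a subject's history. The main theorem of \citet{shahn2025} asserts that a certain score for these models is unbiased, is Neyman orthogonal, and yields an asymptotically normal estimator. We settle all three assertions by computing the mean of the score exactly, with one line of algebra and no differentiation in the nuisance functions. Unbiasedness holds as stated. Orthogonality holds when the pseudo-outcomes are kept fixed, as they are in the original proof. Read literally, however, the theorem is false: estimating the pseudo-outcomes destroys orthogonality, and consistency of the nuisance estimates does not imply the claimed limit. We give a necessary and sufficient condition for the claimed influence function. The same proof shows that using blipped-down outcomes restores orthogonality, and restores asymptotic normality under the usual product rate condition, with no additional nuisance functions.
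\end{abstract}

\section{Introduction}
A modified treatment policy (MTP) assigns treatment as a function of the treatment a subject was about to receive, for example by lowering each prescribed dose by a fixed amount. \citet{haneuse2013} studied such policies for a point exposure. For time-varying treatments, \citet{richardson2013} gave identification conditions and \citet{diaz2023} gave estimators compatible with machine learning. \citet{shahn2025} modeled heterogeneity of MTP effects using Structural Nested Mean Models (SNMMs) \citep{robins1994,robins2004}. His main result, Theorem 2, has three parts: identification, Neyman orthogonality, and asymptotic normality. His Theorem 1 is the case of one time point.

The original proof takes the observed data form of the SNMM as given. It then differentiates the expected score separately in each outcome regression and each treatment density, holding the pseudo-outcome fixed. It does not treat the third part. Estimated pseudo-outcomes are handled, for different scores, by the general theory of nested regressions \citep{diaz2023,cnss2026,balkus2026}. That theory adds a correction for every later time point, weighted by a product of density ratios or a recursively defined Riesz representer, and its remainder couples errors made at different times.

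In this paper, we replace the derivative calculations by a single identity, applied to each time point separately. No recursion of weights is needed. The identity also shows that the theorem cannot be proved exactly as printed, so we say at the outset what we obtain.
\begin{itemize}
\item Part 1 is proved in full, starting from the counterfactual assumptions.
\item Part 2 is proved with pseudo-outcomes held fixed, in the stronger form of double robustness at each time. It is false when they are recomputed from the working regressions, as they are in Shahn's Algorithm 2.
\item Part 3 is false if the nuisance estimates are merely consistent. With two time points it can fail even with known treatment probabilities and correct parametric regressions. We prove that its conclusion holds if and only if an explicit bias term is $o_p(n^{-1/2})$.
\end{itemize}
The proof simultaneously covers a computable variant of the score that is orthogonal in all of its nuisance functions.

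The ingredients are known. For a point exposure, our identity is the mixed bias identity \citep{rotnitzky2021,cns2022}; we only let the outcome in it be arbitrary. Blipping down is due to \citet{robins1994}, and \citet{shahn2025} uses it in his non-orthogonal estimating equations. Cross-fitted estimators of other SNMMs are studied by \citet{lewis2020} and \citet{dukes2026}. Our sample splitting argument is that of \citet{dml2018}. The contribution here is the short treatment of the MTP theorem that these ideas allow, together with the counterexamples and the correction.

Section \ref{sec:notation} sets up the model. Section \ref{sec:exch} derives the identity and states the theorem, and Section \ref{sec:pt} carries it over to the parallel trends score. Section \ref{sec:examples} contains the counterexamples, and Section \ref{sec:disc} closes with some open questions. The theorem is proved in the Appendix.

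\section{Notation, Policies, and Blip Functions}\label{sec:notation}
We observe $n$ independent copies of $O=(L_0,A_0,\ldots,L_{K-1},A_{K-1},Y)$, where $L_t$ are covariates, $A_t$ are treatments of any type, and $Y$ is the outcome. Overbars denote histories. Let $H_t=(\bar L_t,\bar A_{t-1})$ and $X_t=(H_t,A_t)$, so that $X_t$ is part of $H_{t+1}$. We write $\Pn$ for the sample average and $\|\cdot\|$ for the $L_2$ norm. Expectations and norms of fitted functions are taken over a new observation, with the fit held fixed.

An MTP $g$ replaces $X_t$ by $X_t^g=(H_t,g_t(X_t))$. A function subscripted by $t$ is evaluated at $X_t$ unless we say otherwise, and $T_th$ denotes $h(X_t^g)$.

Let $Y^{(t)}$ be the counterfactual outcome when treatment is left alone before time $t$ and follows $g$ from time $t$ on. Let $Y^{(t)}(a)$ be the outcome when treatment is left alone before $t$, is set to $a$ at $t$, and follows $g$ afterwards. The SNMM states that the blip functions have a known form,
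\begin{equation}\label{eq:snmm}
E[Y^{(t+1)}-Y^{(t)}\mid X_t]=\gamma_t(X_t;\psi^*),\qquad t=0,\ldots,K-1,
\end{equation}
for some $\psi^*\in\mathbb R^d$. We abbreviate $\gamma_t(X_t;\psi)$ to $\gamma_t(\psi)$. The true regressions and pseudo-outcomes are defined backwards in time by
\[
V_K^*=Y,\qquad \mu_t^*=E[V_{t+1}^*\mid X_t],\qquad V_t^*=T_t\mu_t^*.
\]

\section{Identification and Estimation Under Exchangeability}\label{sec:exch}
We assume the following at each time $t$.
\begin{enumerate}
\item[(A1)] \textbf{Consistency.} $Y^{(t)}(A_t)=Y^{(t+1)}$, $\;Y^{(t)}(g_t(X_t))=Y^{(t)}$, and $Y^{(K)}=Y$.
\item[(A2)] \textbf{Positivity.} The law of $X_t^g$ is absolutely continuous with respect to the law of $X_t$.
\item[(A3)] \textbf{MTP exchangeability.} For $a'=g_t(h,a)$,
\[
E[Y^{(t)}(a')\mid H_t=h,A_t=a]=E[Y^{(t)}(a')\mid H_t=h,A_t=a'].
\]
\end{enumerate}
Assumption (A2) says exactly that $T_t$ respects almost sure equality, without which $V_t^*$ would not be well defined. Assumption (A3) is the condition of \citet{haneuse2013}, imposed at every time. We use (A1) and (A3) only to derive
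\begin{equation}\label{eq:restriction}
\gamma_t(\psi^*)=\mu_t^*-T_t\mu_t^*.
\end{equation}
\citet{shahn2025} instead invokes the extended g-formula of \citet{richardson2013} and begins his proof from (\ref{eq:restriction}). Everything below therefore applies under his assumptions as well.

The analyst chooses index functions $q_t(X_t)\in\mathbb R^d$. By (A2), the vector measure $C\mapsto E[q_t\mathbf 1\{X_t^g\in C\}]$ has a density $r_t^*$ with respect to the law of $X_t$. Thus
\begin{equation}\label{eq:adjoint}
E[q_t\,T_th]=E[r_t^*\,h]\qquad\text{whenever $q_t\,T_th$ is integrable.}
\end{equation}
This is the adjoint that Shahn denotes by $\tilde q_t$.\footnote{Some of his displays put an extra factor of the treatment density inside the expectation. His first definition of the inner product, his change of variables formulas, and his algorithms all correspond to (\ref{eq:adjoint}).} For a shift by $\delta$ and treatment density $\pi_t$, it is $r_t^*(h,a)=q_t(h,a-\delta)\pi_t(a-\delta\mid h)/\pi_t(a\mid h)$. The treatment density enters the score only through the adjoint, so we write a working value of the nuisance as $\eta=(\mu_t,r_t)_{t<K}$. Throughout, $Y^{(t)}$ and $q_t$ are square integrable, as are $\mu_t$, $T_t\mu_t$ and $r_t$ for true and working values alike.

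\subsection{Point Exposure Setting}
Consider a single time point and omit its subscript. For any square integrable variable $W$, put
\begin{equation}\label{eq:score}
\phi=(q-r)(W-\mu)+q\{\mu-T\mu-\gamma(\psi)\}.
\end{equation}
Shahn's point exposure score is the case $W=Y$.

\begin{lemma}\label{lem}
If $\gamma(\psi^*)=\mu^*-T\mu^*$, then at $\psi=\psi^*$,
\begin{equation}\label{eq:key}
E[\phi]=E[(r-r^*)(\mu-\mu^*)]+E[(q-r)(W-\mu^*)].
\end{equation}
\end{lemma}
\begin{proof}
With $e=\mu-\mu^*$, the term in braces in (\ref{eq:score}) equals $e-Te$. Hence
\begin{equation}\label{eq:pointwise}
\phi=(q-r)(W-\mu^*)+re-q\,Te,
\end{equation}
and $E[q\,Te]=E[r^*e]$ by (\ref{eq:adjoint}).
\end{proof}

If $E[W\mid X]=\mu^*$, the last term of (\ref{eq:key}) is zero. What remains is a product of two errors, which vanishes at the truth together with its first derivative. This gives identification and orthogonality at once.

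\subsection{Time-Varying Treatments}
Let $\phi_t$ be the score (\ref{eq:score}) at time $t$ with an outcome $W_{t+1}$, and let $\Phi(O;\psi,\eta)=\sum_{t<K}\phi_t$. By Lemma \ref{lem}, the only question is whether $E[W_{t+1}\mid X_t]=\mu_t^*$. We always take $W_K=Y$, and we consider three choices at earlier times:
\begin{align*}
&\text{(F) fixed:} && W_{t+1}=V_{t+1}^*,\\
&\text{(P) plug-in:} && W_{t+1}=T_{t+1}\mu_{t+1},\\
&\text{(B) blipped-down:} && W_{t+1}=Y-\textstyle\sum_{j>t}\gamma_j(\psi).
\end{align*}
Choice (F) is the score analyzed in Shahn's appendix; it involves unknown regressions when $K\geq2$. Choice (P) is the score his algorithm computes. Choice (B) is the correction. All three coincide when $K=1$. For each choice, define
\[
\Phi^*=\Phi(O;\psi^*,\eta^*),\quad b(\eta)=E[\Phi(O;\psi^*,\eta)],\quad
G=E\Big[\frac{\partial\Phi}{\partial\psi^\top}(O;\psi^*,\eta^*)\Big],\quad \Sigma=\mathrm{Var}(\Phi^*).
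\]
The score is Neyman orthogonal if $b(\eta_s)$ has derivative zero at $s=0$ along every path with $\|\eta_s-\eta^*\|=O(|s|)$.

To estimate $\psi^*$, split the sample into a fixed number of folds $I_k$ and fit $\hat\eta_k$ without using $I_k$. The cross-fitted moment and its bias term are
\[
S_n(\psi)=\frac1n\sum_k\sum_{i\in I_k}\Phi(O_i;\psi,\hat\eta_k),\qquad B_n=\sum_k\frac{|I_k|}{n}\,b(\hat\eta_k).
\]
Shahn leaves the regularity conditions unspecified. We use the following.
\begin{enumerate}
\item[(R1)] Near $\psi^*$, each $\gamma_t(\psi)$ is continuously differentiable in $\psi$, with gradient bounded by a square integrable variable $M$. The matrix $G$ is nonsingular and $\|\Phi^*\|<\infty$.
\item[(R2)] For each fold, $\|\hat\eta_k-\eta^*\|=o_p(1)$ and $\|\Phi(O;\psi^*,\hat\eta_k)-\Phi^*\|=o_p(1)$.
\end{enumerate}
By (A2), the first half of (R2) already makes the difference of scores tend to zero in measure. The second half then follows by uniform integrability if that difference has $L_p$ norm $O_p(1)$ for some $p>2$. In particular, density ratios need not be bounded.

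\begin{theorem}[Exact bias and limiting distribution]\label{thm}
Assume (\ref{eq:snmm}) and (A1)--(A3).
\begin{enumerate}
\item \textbf{Identification.} For all three choices, $E[\Phi^*]=0$.
\item \textbf{Neyman orthogonality.} Under (F) or (B),
\begin{equation}\label{eq:bias}
b(\eta)=\sum_{t<K}E[(r_t-r_t^*)(\mu_t-\mu_t^*)].
\end{equation}
These scores are Neyman orthogonal, and they are unbiased whenever one of $\mu_t$ and $r_t$ is correct at each $t$. Under (P), $b(\eta)$ equals the right side of (\ref{eq:bias}) plus
\begin{equation}\label{eq:extra}
\sum_{t<K-1}E[(q_t-r_t)\,T_{t+1}(\mu_{t+1}-\mu_{t+1}^*)],
\end{equation}
and orthogonality fails if $\|q_t-r_t^*\|>0$ for some $t<K-1$.
\item \textbf{Asymptotic variance.} Assume also (R1) and (R2). For all three choices, with probability tending to one, $S_n$ has a unique root $\hat\psi$ in a fixed ball around $\psi^*$. This root is consistent, and
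\begin{equation}\label{eq:expansion}
\{G+o_p(1)\}\sqrt n(\hat\psi-\psi^*)=-\sqrt n\,\Pn\Phi^*-\sqrt n\,B_n+o_p(1).
\end{equation}
It has influence function $-G^{-1}\Phi^*$ if and only if $B_n=o_p(n^{-1/2})$, and in that case
\[
\sqrt n(\hat\psi-\psi^*)\rightsquigarrow\mathcal N\big(0,\;G^{-1}\Sigma(G^{-1})^\top\big).
\]
Under (F) or (B), it suffices that $\|\hat r_t-r_t^*\|\,\|\hat\mu_t-\mu_t^*\|=o_p(n^{-1/2})$ for each time and fold.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

Under (F) and (P), the quantities $\Phi^*$, $G$ and $\Sigma$ are those of Shahn's Theorem 2. Part 3 thus determines exactly when its conclusion holds. The case $q_t=r_t^*$ left out of part 2 is degenerate: by (\ref{eq:restriction}) and (\ref{eq:adjoint}), it forces $E[q_t\gamma_t(\psi^*)]=0$ whatever the effect of treatment may be.

Under (B), $\Phi^*$ is different and $G$ includes the derivative of $W_{t+1}$. Suppose each time has its own block of parameters and equations, as in Shahn's algorithm. Then $G$ under (B) is block triangular with the same diagonal blocks as under (P), so its nonsingularity is no additional requirement. Algorithm \ref{alg} summarizes the corrected estimator.

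\begin{algorithm}[ht]
\caption{Cross-fitted estimator with blipped-down outcomes}\label{alg}
\begin{algorithmic}[1]
\For{each fold $I_k$, using only the observations outside $I_k$}
\State Set $\hat V_K\gets Y$
\For{$t=K-1,\ldots,0$}
\State Regress $\hat V_{t+1}$ on $X_t$ to obtain $\hat\mu_t$; set $\hat V_t\gets T_t\hat\mu_t$; fit $\hat r_t$
\EndFor
\EndFor
\State Form $S_n(\psi)$ on the held-out observations with $W_{t+1}=Y-\sum_{j>t}\gamma_j(\psi)$
\State Solve $S_n(\psi)=0$ \Comment{a linear system if the blips are linear in $\psi$}
\end{algorithmic}
\end{algorithm}

\section{Estimation Under Parallel Trends}\label{sec:pt}
Theorem 3 of \citet{shahn2025} stacks scores of the form (\ref{eq:score}) in which $W$ is an observed outcome increment, $\mu_t^*$ is its regression on $X_t$, and $\gamma_t$ is linear in $\psi$. Write $\rho_t=\mu_t^*-T_t\mu_t^*-\gamma_t(\psi^*)$. The parameter $\psi^*$ is defined there by the linear equations $E[q_t\rho_t]=0$, which have a unique solution when $G$ is nonsingular.

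In this setting (\ref{eq:pointwise}) gains the term $q_t\rho_t$, which has mean zero. So (\ref{eq:bias}) still holds, and Steps 2 and 3 of the Appendix give the same conclusions as for choice (F). These are statements about the observed data parameter just defined; parallel trends matters only for its causal interpretation. The condition on $B_n$ is again needed, as the next example shows when the baseline outcome is zero.

\section{Counterexamples}\label{sec:examples}
In both examples, treatments are fair coin flips and have no effect. The policy withholds any treatment that would have been given, so $g_t\equiv0$. The model is $\gamma_t(\psi)=\psi_tA_t$, with $\psi^*=0$. All assumptions of Theorem \ref{thm}, including (R1) and (R2), hold.

\subsection{Point exposure}
Let $K=1$, let $Y\sim\mathcal N(0,1)$ be independent of $A$, and take $q=2A$. Then $\mu^*=0$, $r^*=2(1-A)$ and $G=-1$. A working treatment probability $p$ gives $r=2(1-A)p/(1-p)$.

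Take $\hat\mu\equiv n^{-1/8}$ and $\hat p/(1-\hat p)=1+n^{-1/8}$. Both are uniformly consistent, but (\ref{eq:bias}) gives $B_n=n^{-1/4}$. By (\ref{eq:expansion}), $\sqrt n\,\hat\psi\to\infty$ in probability. Consistency of the nuisance estimates is therefore not enough.

\subsection{Time-varying treatment}\label{sec:ex2}
One might regard a rate requirement as an implicit regularity condition. The usual requirements do not rescue choice (P). Let $K=2$, with no baseline covariate, and let $Y=L_1+\varepsilon$. Here $A_0,L_1,A_1,\varepsilon$ are independent, and $L_1$ and $\varepsilon$ are standard normal. Take $q_0=(2A_0,0)^\top$ and $q_1=(0,2A_1)^\top$, and write $D_t=2A_t-1$.

The nonzero entry of $q_t-r_t^*$ is $2D_t$. Also $\mu_1^*=V_1^*=L_1$, $\mu_0^*=0$ and $G=-I$. The first coordinate of $\Phi^*$ is $2D_0L_1$, so the printed theorem assigns $\sqrt n\,\hat\psi_0$ the limiting variance $4$.

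Use folds of equal size and the true $r_t^*$. Fit the correct model $\mu_1=L_1+\beta_{A_0A_1}$ by averaging $Y-L_1$ within each treatment cell of the training sample. Fit $\mu_0$ by averaging $T_1\hat\mu_1$ within each level of $A_0$. All nuisance errors are then $O_p(n^{-1/2})$.

By (\ref{eq:extra}), the first coordinate of $b(\hat\eta_k)$ is $\hat\beta_{10}-\hat\beta_{00}$. Each cell has probability $1/4$, so this equals the training average of $4D_0(1-A_1)\varepsilon$ up to $O_p(n^{-1})$. Averaging over folds and applying (\ref{eq:expansion}) gives
\[
\sqrt n\,\hat\psi_0=\sqrt n\,\Pn\{2D_0L_1+4D_0(1-A_1)\varepsilon\}+o_p(1)\rightsquigarrow\mathcal N(0,12).
\]
The true variance is three times the claimed one. A nominal 95\% interval based on the claimed variance has limiting coverage of about 74\%.

Under (B), the same fits give $B_n=0$. We still have $G=-I$, because $E[D_0A_1]=0$. The first coordinate of $\Phi^*$ is now $2D_0Y$, so the limiting variance is $8$.

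This value is the information bound in a parametric submodel. Give $L_1$ and $\varepsilon$ the conditional means $c_0+c_1A_0$ and $c_2+c_3A_0$. The SNMM continues to hold, with $\psi_0=c_1+c_3$ and $\psi_1=0$. The likelihood factors into two normal regressions, and each slope has information bound $1/\mathrm{Var}(A_0)=4$, for a total of $8$. A regular estimator cannot have limiting variance below this bound \citep[Theorem 8.8]{vdv1998}. Hence no regular estimator, however constructed, has the claimed variance $4$.

\section{Discussion and Future Work}\label{sec:disc}
The time-varying problem reduces to the point exposure problem whenever the outcome used at time $t$ has conditional mean $\mu_t^*$ regardless of the working nuisance functions. An SNMM supplies such an outcome, because its own parameter removes the effects of later treatments. This is why the proof needs no products of density ratios and why (\ref{eq:bias}) only pairs errors from the same time point. The accuracy of $\hat\mu_t$ may of course still depend on the later fits used to train it.

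The reduction relies on correct blip models, as the original theorem does. If a later blip model is wrong, choice (B) can pass the error to earlier times, and the nonparametric constructions of \citet{diaz2023} and \citet{cnss2026} are then the natural starting point. We have also not studied the efficient choice of $q_t$, or how generally the blipped-down score attains the information bound as it does in Section \ref{sec:ex2}.

\appendix
\section{Appendix: Proof of Theorem \ref{thm}}\label{app}
\begin{proof}
\textbf{Step 1: Identification.}
Let $m_t=E[Y^{(t+1)}\mid X_t]$. By (A1), the left side of (A3) is $E[Y^{(t)}\mid X_t=(h,a)]$ and the right side is $m_t(h,a')$. Thus $E[Y^{(t)}\mid X_t]=T_tm_t$. We have $m_{K-1}=E[Y\mid X_{K-1}]$, and for $t<K-1$, conditioning first on $X_{t+1}$ gives $m_t=E[T_{t+1}m_{t+1}\mid X_t]$. This is the recursion that defines $\mu_t^*$. So $m_t=\mu_t^*$, and (\ref{eq:snmm}) becomes (\ref{eq:restriction}).

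Under (F), $E[W_{t+1}\mid X_t]=\mu_t^*$ by definition. The same holds under (B) at $\psi^*$, because (\ref{eq:restriction}) gives
\[
Y-\sum_{j>t}\gamma_j(\psi^*)-\mu_t^*=\sum_{j\geq t}(V_{j+1}^*-\mu_j^*),
\]
and the $j$th summand has mean zero given $X_j$, hence given $X_t$. Summing Lemma \ref{lem} over $t$ now yields (\ref{eq:bias}). Under (P), $W_{t+1}=V_{t+1}^*+T_{t+1}(\mu_{t+1}-\mu_{t+1}^*)$ for $t<K-1$, so the last term of (\ref{eq:key}) contributes (\ref{eq:extra}). In every case $b(\eta^*)=0$.

\medskip\noindent
\textbf{Step 2: Orthogonality.}
By the Cauchy--Schwarz inequality, (\ref{eq:bias}) implies
\begin{equation}\label{eq:cs}
|b(\eta)|\leq\sum_{t<K}\|r_t-r_t^*\|\,\|\mu_t-\mu_t^*\|.
\end{equation}
The right side is zero if one nuisance is correct at each time, and it is $O(s^2)$ along any path with $\|\eta_s-\eta^*\|=O(|s|)$. This proves the claims for (F) and (B).

For (P), let $u$ be a nonzero coordinate of $q_t-r_t^*$, where $t<K-1$. Since $u$ is a function of $H_{t+1}$, we have $T_{t+1}u=u$. Replace $\mu_{t+1}^*$ by $\mu_{t+1}^*+su$ and leave the other nuisances at their true values. By (\ref{eq:extra}), the corresponding coordinate of $b$ is $sE[u^2]$, whose derivative is not zero.

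\medskip\noindent
\textbf{Step 3: Limiting distribution.}
Given the data outside $I_k$, the differences $\Phi(O_i;\psi^*,\hat\eta_k)-\Phi(O_i;\psi^*,\eta^*)$, $i\in I_k$, are independent and identically distributed. They have mean $b(\hat\eta_k)$ and, by (R2), second moment $o_p(1)$. Hence $B_n=o_p(1)$, and Chebyshev's inequality, applied conditionally to each fold, gives
\begin{equation}\label{eq:Sn}
S_n(\psi^*)=\Pn\Phi^*+B_n+o_p(n^{-1/2})=o_p(1).
\end{equation}

Let a dot denote differentiation in $\psi$. Near $\psi^*$, replacing $\eta^*$ by $\hat\eta_k$ changes $\dot\Phi$ by at most $KM\sum_t|\hat r_t-r_t^*|$. This bound has conditional mean $o_p(1)$ by Cauchy--Schwarz, so its sample average is $o_p(1)$ by Markov's inequality. Next, sample averages of a function that is continuous in a parameter over a compact set, and is dominated by an integrable variable, converge uniformly in probability to their continuous mean \citep[Lemma 2.4]{newey1994}. By (R1), this applies to $\dot\Phi(O;\psi,\eta^*)$. Therefore $\dot S_n$ converges in probability, uniformly near $\psi^*$, to a continuous function that equals $G$ at $\psi^*$.

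Fix a sufficiently small closed ball around $\psi^*$. With probability tending to one, the map $\psi\mapsto\psi-G^{-1}S_n(\psi)$ has Lipschitz constant at most $1/2$ on the ball and, by (\ref{eq:Sn}), moves its center by less than half the radius. It is then a contraction of the ball into itself. Its fixed point is the unique root $\hat\psi$ in the ball, and $|\hat\psi-\psi^*|\leq2|G^{-1}S_n(\psi^*)|=o_p(1)$.

Integrating $\dot S_n$ along the segment from $\psi^*$ to $\hat\psi$ gives $\{G+o_p(1)\}(\hat\psi-\psi^*)=-S_n(\psi^*)$. Together with (\ref{eq:Sn}), this is (\ref{eq:expansion}). Since $\sqrt n\,\Pn\Phi^*\rightsquigarrow\mathcal N(0,\Sigma)$ and $G$ is nonsingular, (\ref{eq:expansion}) shows that
\[
\sqrt n(\hat\psi-\psi^*)=-G^{-1}\sqrt n\,\Pn\Phi^*+o_p(1)\quad\Longleftrightarrow\quad\sqrt n\,B_n=o_p(1).
\]
The normal limit follows from Slutsky's lemma, and the product rate condition is sufficient under (F) and (B) by (\ref{eq:cs}).
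\end{proof}

\end{document}
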